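\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Comparison of Channels by Their Regret Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown state generates an arbitrarily dependent sequence over a finite alphabet, and the sequence is observed through a memoryless channel. We determine exactly how much of the Bayes regret exponent can be lost when one channel is replaced by another. Over decision problems with at most $k$ actions, the worst-case loss is a single-letter quantity: the largest log-ratio of the channels' Hellinger transforms at $k$ input distributions. The same quantity is the worst-case loss for list decoding with list size $k-1$, over all message sets, priors and stochastic encoders. Its vanishing defines a channel order for each $k$, which we also characterize by an approximate garbling. For $k=2$ this is the less noisy order. The intersection of the orders governs problems with subexponentially many actions, and it equals the less noisy order for Sibson's information of all orders in $(0,1)$. The orders coincide for binary inputs and are all distinct for ternary inputs.
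\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo} classical theorems say when one channel is better than another. Blackwell \cite{blackwell} showed that $W$ has no larger risk than $V$ in every decision problem exactly when $V$ is a garbling of $W$. K\"orner and Marton \cite{km} compared channels by the rates they support and obtained the weaker less noisy and more capable orders. We ask for the corresponding theorem when performance is measured by error exponents.

Park and Lee \cite{pl} recently found the regret exponent of every finite Bayesian decision problem with i.i.d.\ observations. It is the least multivariate Chernoff information of a minimal incompatible subset of states. Their formula suggests that the size of these subsets decides which features of a channel matter. Other large-sample comparisons of experiments \cite{ms,mpst,ffht,haapasalo} also concern i.i.d.\ observations. Channels, however, are usually fed with codewords or with sources that have memory. The exponents then need not exist, and even the best exponent of block codes is unknown at low rates. Two channels therefore cannot in general be compared by computing their exponents separately.

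We show that the comparison has an exact single-letter answer nonetheless. For channels $W,V$ with a common finite input alphabet and arbitrary standard Borel outputs, we define numbers $\Gamma_2\le\Gamma_3\le\cdots\le\Gamma_\infty$ from a single use of each channel. The largest exponent that can be lost by using $W$ in place of $V$ is $\Gamma_k$ in each of three settings:
\begin{itemize}
\item problems with at most $k$ actions;
\item zero-one problems with subexponentially many states whose minimal incompatible subsets have at most $k$ elements;
\item list decoding with list size $k-1$, with arbitrary message sets, priors and stochastic encoders.
\end{itemize}
The conditions $\Gamma_k=0$ form a hierarchy that starts at the less noisy order and is strict at every level for three input letters. Its limit governs all problems with subexponentially many actions. With exponentially many actions, Blackwell's order is needed.

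The main step is to replace the minimum over actions by a soft minimum. Along one coordinate, a sufficiently soft minimum is close to a sum of weighted geometric means, uniformly in the number of actions. This lets us exchange the two channels one coordinate at a time.

\paragraph*{Notations}
We write $\Delta_B$ for the set of probability mass functions on a finite set $B$, $\one_B$ for the indicator vector of $B$, and $\xi\cdot w=\sum_x\xi(x)w(x)$. If $(P_h)$ is a finite family of finite measures and $\Phi$ is positively homogeneous of degree one, then $\int\Phi(dP)$ means $\int\Phi((dP_h/dm)_h)\,dm$ for any dominating measure $m$. Logarithms are natural.

\section{Problem Formulation}
Fix a finite alphabet $\cX$. A \textbf{channel} $W=(W_x)_{x\in\cX}$ is a family of probability measures on a standard Borel space. Its $n$-fold memoryless extension is $W^n$, and $\xi W^n$ is the output measure induced by a nonnegative measure $\xi$ on $\cX^n$. We compare a channel $W$ with output $Y$ and a channel $V$ with output $Z$.

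A \textbf{decision problem of length $n$} is a tuple $\cD=(\cH,\cA,\ell,\eta,\mu)$, where
\begin{itemize}
\item $\cH$ and $\cA$ are non-empty finite sets of states and actions,
\item $\ell:\cH\times\cA\to\R$ is the loss and $\eta\in\Delta_\cH$ is the prior, and
\item $\mu_h\in\Delta_{\cX^n}$ is the law of the input sequence in state $h$.
\end{itemize}
The laws $\mu_h$ are unrestricted. Put $\ell^\reg(h,a)=\ell(h,a)-\min_{a'}\ell(h,a')$. An observer who sees the output of $W^n$ has \textbf{optimal regret}
\begin{equation}\label{eq:regret}
R_W(\cD)=\int\min_{a\in\cA}d(\xi_aW^n),\qquad \xi_a=\sum_h\eta(h)\ell^\reg(h,a)\mu_h .
\end{equation}

Consider a class of sequences $(\cD_n)$, where $\cD_n$ has length $n$ and every component may vary with $n$. The \textbf{exponent gap} of the class is the infimum of all $\gamma\in\R$ such that each sequence in the class satisfies
\[
R_W(\cD_n)\le e^{n\gamma}R_V(\cD_n)\quad\text{for all large }n,
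\]
with $\inf\emptyset=\infty$. A gap of zero means that $W$ attains every exponent that $V$ attains on the class. Our goal is to compute this gap.

\section{Preliminaries and Previous Results}
\subsection{Hellinger Transforms}
Let $\bar W=\sum_xW_x$, and let $m_W$ be the image of $\bar W$ under the likelihood vector $w=(dW_x/d\bar W)_x\in\Delta_\cX$. Write $W[f]=\int f\,dm_W$. Since $\xi W$ has density $\xi\cdot w$, the \textbf{Hellinger transform} \cite{torgersen} of $\nu_1W,\dots,\nu_jW$ is
\[
H_W(\nu,s)=W\Big[\prod_{i=1}^j(\nu_i\cdot w)^{s_i}\Big].
\]
Here $\nu_i\in\Delta_\cX$, and the weights $s_i$ are positive and sum to one. The multivariate Chernoff information of these distributions is $-\log\inf_sH_W(\nu,s)$.

\subsection{Exclusion, Lists and Incompatible Subsets}
In \textbf{hypothesis exclusion} \cite{mnw}, $\cA=\cH$ has at least two elements, and the loss is one if $a=h$ and zero otherwise. In \textbf{list decoding} with list size $L<|\cH|$, an action is an $L$-subset of $\cH$, and the loss is one if it omits the true state and zero otherwise. Exclusion among $k$ states is list decoding with $L=k-1$.

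Following \cite{pl}, a set of states is \textbf{incompatible} if no action has zero regret on all of it. Let $\mathcal T_\ell$ be the family of minimal incompatible sets. If $\mathcal T_\ell\ne\emptyset$, the bottleneck theorem \cite{ef}, as applied in \cite{pl}, gives
\begin{equation}\label{eq:bottleneck}
\min_a\max_{h:\ell^\reg(h,a)>0}p_h=\max_{T\in\mathcal T_\ell}\min_{h\in T}p_h\qquad(p\in\R_+^\cH).
\end{equation}

\subsection{Channel Orders}
We call $V$ a \textbf{garbling} of $W$ if $V_x=W_xT$ for all $x$ and some Markov kernel $T$. By Blackwell's theorem \cite{blackwell,torgersen}, this holds if and only if $R_W\le R_V$ for every problem of length one.

The channel $W$ is \textbf{less noisy} than $V$ \cite{km} if $I(U;Y)\ge I(U;Z)$ for every finite-valued $U$ and every Markov chain $U-X-(Y,Z)$. Equivalently \cite{vandijk,mp},
\begin{equation}\label{eq:chi}
\chi^2(\nu W\|\nu'W)\ge\chi^2(\nu V\|\nu'V)
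\end{equation}
for all $\nu,\nu'\in\Delta_\cX$ with $\nu'$ of full support. For any output spaces, both conditions say that $I(X;Y)-I(X;Z)$ is concave in the input law.

If $U$ has law $s$ and $Y$ has density $p_u$ given $U=u$, \textbf{Sibson's information} \cite{sibson} of order $\alpha\in(0,1)$ is
\[
I_\alpha(U;Y)=\frac{\alpha}{\alpha-1}\log\int\Big(\sum_us_up_u^\alpha\Big)^{1/\alpha}.
\]

\section{Main Result}
\begin{definition}
For $k\in\{2,3,\dots,\infty\}$, let $\Gamma_k=\Gamma_k(W,V)$ be the least real $\Gamma$ such that
\begin{equation}\label{eq:gamma}
H_W(\nu,s)\le e^{\Gamma}H_V(\nu,s)
\end{equation}
for all finite tuples $\nu$ of at most $k$ input distributions and all weights $s$. If there is no such $\Gamma$, let $\Gamma_k=\infty$. Write $W\succeq_kV$ if $\Gamma_k=0$.
\end{definition}

Clearly $0\le\Gamma_2\le\Gamma_3\le\cdots$ and $\Gamma_\infty=\sup_k\Gamma_k$. By homogeneity, \eqref{eq:gamma} extends to arbitrary nonnegative vectors $\nu_i$. For finite $k$ it suffices to take exactly $k$ distributions, since they may be repeated.

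\begin{theorem}\label{thm:main}
Let $2\le k\le\infty$.
\begin{enumerate}
\item[(a)] Suppose $\Gamma_k<\infty$. For each $\delta>0$ there is $c=c(W,V,k,\delta)$ such that every problem of any length $n$ with at most $k$ actions satisfies
\[
R_W\le|\cA|^{c}\,e^{n(\Gamma_k+\delta)}R_V .
\]
If also $V_x\le e^bV_{x'}$ for all $x,x'$, then
\[
R_W\le\exp\Big(n\Gamma_k+b\sqrt{\tfrac n2\log|\cA|}\Big)R_V .
\]
\item[(b)] For each real $\gamma<\Gamma_k$ there is a sequence of exclusion problems, with i.i.d.\ inputs and priors depending on $n$, such that $R_W>e^{n\gamma}R_V$ and $R_W\ge e^{-O(n)}$ for large $n$. The number of states is fixed, and it equals $k$ when $k$ is finite.
\end{enumerate}
\end{theorem}

The next theorem includes classes in which the number of actions is unrestricted.

\begin{theorem}\label{thm:gap}
For finite $k\ge2$, the exponent gap equals $\Gamma_k$ for each of the following classes:
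\begin{enumerate}
\item[(a)] problems with at most $k$ actions;
\item[(b)] problems with $\ell^\reg\in\{0,1\}$ and $\log|\cH|=o(n)$ whose minimal incompatible subsets have at most $k$ elements;
\item[(c)] list decoding problems with list size $k-1$ and any number of states.
\end{enumerate}
For the class $\log|\cA|=o(n)$, the gap equals $\Gamma_\infty$. For any $r>0$, the gap of the class $\limsup\frac1n\log|\cA|\le r$ is zero if and only if $V$ is a garbling of $W$.
\end{theorem}

As in Blackwell's theorem, the order can be expressed by simulating one output from the other.

\begin{theorem}\label{thm:garble}
For finite $k\ge2$, $W\succeq_kV$ if and only if the following holds. For every choice of $\mu_1,\dots,\mu_k\in\Delta_{\cX^n}$, $n\ge1$, there are Markov kernels $T_n$ such that, for large $n$,
\[
(\mu_hW^nT_n)(B)\le e^{o(n)}(\mu_hV^n)(B)+e^{-n^2}
\]
uniformly over $h$ and measurable sets $B$.
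\end{theorem}

Finally, we locate these orders among the known ones.

\begin{theorem}\label{thm:structure}
\begin{enumerate}
\item[(a)] $W\succeq_2V$ if and only if $W$ is less noisy than $V$.
\item[(b)] $W\succeq_\infty V$ if and only if $I_\alpha(U;Y)\ge I_\alpha(U;Z)$ for all $\alpha\in(0,1)$, all finite-valued $U$ and all Markov chains $U-X-(Y,Z)$.
\item[(c)] If $|\cX|=2$ and $W$ is less noisy than $V$, then $R_W\le|\cA|R_V$ for every problem of every length. Hence all the orders $\succeq_k$ coincide for binary inputs.
\item[(d)] If $|\cX|=3$, then for every finite $k\ge2$ there are channels with finite outputs and positive transition probabilities such that $\Gamma_k=0<\Gamma_{k+1}$.
\end{enumerate}
\end{theorem}

\subsection{Relation to Previous Results}
For a fixed problem with i.i.d.\ inputs, the formula of \cite{pl} already shows that $\Gamma_k$ bounds the loss of exponent when the minimal incompatible subsets have size at most $k$. Theorems~\ref{thm:main} and~\ref{thm:gap} show that, in the classes listed, no dependence among the inputs can make the loss larger.

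For two actions and $\Gamma_2=0$, the comparison also follows from \eqref{eq:chi} and the tensorization of the less noisy order \cite{pw}. For unique decoding of deterministic codes, the weaker more capable order suffices, by Fano's inequality \cite{sasoglu}. Theorem~\ref{thm:structure}(d) shows that neither order suffices for three actions or for lists of size two.

Blackwell \cite{blackwell} also compared experiments by their exact risks in $k$-action problems. Our orders are weaker. For $0<p<1/2$, the binary erasure channel with erasure probability $4p(1-p)$ is less noisy than the binary symmetric channel with crossover probability $p$ \cite{mp,pw}. By Theorem~\ref{thm:structure}(c), it dominates in the order $\succeq_\infty$. Yet its error in guessing one uniform input bit is $2p(1-p)>p$.

\subsection{Application: List Decoding}
Let $E_L(r;W)$ be the best exponent of the list-$L$ error probability over codes of rate $r$. Applying Theorem~\ref{thm:gap}(c) to the best codes for $V$ gives, whenever $\Gamma_{L+1}<\infty$,
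\[
E_L(r;W)\ge E_L(r;V)-\Gamma_{L+1}(W,V)\quad\text{for every }r.
\]
This includes the rates at which neither exponent is known, and the same codes serve both channels.

Increasing the list size by one can change the gap from zero to infinity. Let $|\cX|=k+1$. Let $V$ output a uniformly chosen letter other than the input, as in zero-error list decoding \cite{elias}. Let $W$ erase the input with probability $1/k$ and reveal it otherwise.

A one-letter rule for $V$ with at most $k$ actions assigns the same action to two outputs. That action has probability at least $1/k$ under every input, so $W$ can simulate the rule by choosing it upon erasure. The coordinate exchange of Section~\ref{sec:exchange}, applied to the minimum itself, gives $R_W\le R_V$ for $k$ actions at every length. Thus $\Gamma_k=0$ by Theorem~\ref{thm:main}(b). On the other hand, the $k+1$ point masses have $H_V=0$ and $H_W=1/k$, so $\Gamma_{k+1}=\infty$.

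\section{Proof}
\subsection{A One-Letter Inequality}
For $\epsilon>0$ and $r\in\R_+^\cA$, define
\[
F_\epsilon(r)=\Big(\sum_ar_a^{-\epsilon}\Big)^{-1/\epsilon},
\]
with value zero if some $r_a=0$. In logarithmic coordinates this is the usual exponential-weights potential \cite{cbl}. It is nondecreasing and homogeneous of degree one, and
\begin{equation}\label{eq:soft}
F_\epsilon(r)\le\min_ar_a\le|\cA|^{1/\epsilon}F_\epsilon(r).
\end{equation}
Call $f$ an \emph{$(\epsilon,k)$-function} if $f(w)=F_\epsilon((\xi_a\cdot w)_a)$ for a finite non-empty family of at most $k$ vectors $\xi_a\in\R_+^\cX$.

\begin{lemma}\label{lem:one}
If $\Gamma_k<\infty$ and $\delta>0$, there is $\epsilon>0$ such that $W[f]\le e^{\Gamma_k+\delta}V[f]$ for every $(\epsilon,k)$-function $f$. If $V_x\le e^bV_{x'}$ for all $x,x'$, the inequality holds for every $\epsilon>0$ with $\delta=\epsilon b^2/8$.
\end{lemma}

\begin{IEEEproof}
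If some $\xi_a$ is zero, then $f=0$. Otherwise $f/f(\one_\cX)$ has the form
\begin{equation}\label{eq:normal}
\Big(\sum_as_a(\nu_a\cdot w)^{-\epsilon}\Big)^{-1/\epsilon},
\end{equation}
where $\nu_a=\xi_a/\xi_a(\cX)$ and the weights $s_a\propto\xi_a(\cX)^{-\epsilon}$ sum to one.

By Jensen's inequality, \eqref{eq:normal} is at most $\prod_a(\nu_a\cdot w)^{s_a}$. Suppose $V_x\le e^bV_{x'}$ for all $x,x'$. Then, for $m_V$-almost every $w$, the numbers $\log(\nu_a\cdot w)$ lie in an interval of length $b$. Hoeffding's lemma shows that \eqref{eq:normal} is then at least $e^{-\epsilon b^2/8}\prod_a(\nu_a\cdot w)^{s_a}$. With \eqref{eq:gamma}, this proves the second assertion. The first takes two steps.

\emph{Step 1.} We show that if $\epsilon_i\to0$ and $f_i$ are $(\epsilon_i,k)$-functions with $f_i(\one_\cX)$ bounded, then
\begin{equation}\label{eq:step1}
\limsup_i\big(W[f_i]-e^{\Gamma_k}V[f_i]\big)\le0 .
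\end{equation}
We may assume that $f_i$ has the form \eqref{eq:normal} and that $\epsilon_i\le1$. We suppress the index $i$. On $[0,1]$, let
\[
\varphi(r)=(r^{-\epsilon}-1)/\epsilon\ge-\log r .
\]
For $\nu\in\Delta_\cX$, put $\tilde\nu(x)=e^{-\varphi(\nu(x))}\le\nu(x)$. Define
\[
S(w)=\sum_as_a\varphi(\nu_a\cdot w),\qquad \tilde S(w)=-\sum_as_a\log(\tilde\nu_a\cdot w).
\]
Then $f=(1+\epsilon S)^{-1/\epsilon}$. The function $g=e^{-\tilde S}$ is a weighted geometric mean of at most $k$ nonnegative linear forms, so $W[g]\le e^{\Gamma_k}V[g]$. Both $f$ and $g$ take values in $[0,1]$ on $\Delta_\cX$. By bounded convergence, it suffices to show that $f(w)-g(w)\to0$ for each fixed $w\in\Delta_\cX$.

The numbers $\nu\cdot w$ and $\tilde\nu\cdot w$ vanish together. We claim that
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{\nu:\,\nu\cdot w>0}\frac{|\varphi(\nu\cdot w)+\log(\tilde\nu\cdot w)|}{1+\varphi(\nu\cdot w)}\longrightarrow0 .
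\end{equation}
Let $c$ be the least positive entry of $w$, and let $t$ be the maximum of $\nu$ on the support of $w$. Then
\[
ct\le\nu\cdot w\le t,\qquad ce^{-\varphi(t)}\le\tilde\nu\cdot w\le e^{-\varphi(t)} .
\]
Since $\varphi(ct)=c^{-\epsilon}\varphi(t)+\varphi(c)$, both $\varphi(\nu\cdot w)$ and $-\log(\tilde\nu\cdot w)$ lie between $\varphi(t)$ and $c^{-\epsilon}\varphi(t)+\varphi(c)$. Also $\varphi(c)\le1/c$.

Fix $K>0$. If $\varphi(\nu\cdot w)\ge K$, the ratio in \eqref{eq:kappa} is therefore at most $c^{-\epsilon}-1+1/(cK)$. If $\varphi(\nu\cdot w)<K$, then $\nu\cdot w>e^{-K}$. In that case the numerator tends to zero uniformly, because $e^{-\varphi(r)}\to r$ uniformly on $[0,1]$. Letting $K\to\infty$ proves \eqref{eq:kappa}.

Averaging over $a$, either $S(w)=\tilde S(w)=\infty$ or $|S(w)-\tilde S(w)|\le\kappa(1+S(w))$. Along any subsequence on which $S(w)$ has a limit $S_0\in[0,\infty]$, both $f(w)$ and $g(w)$ tend to $e^{-S_0}$. This proves \eqref{eq:step1}.

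\emph{Step 2.} Suppose that the first assertion fails. After scaling, there are $(\epsilon_i,k)$-functions with $\epsilon_i\to0$ and
\begin{equation}\label{eq:contra}
W[f_i]=1,\qquad V[f_i]<e^{-\Gamma_k-\delta}.
\end{equation}
Pass to a subsequence on which $f_i(\one_B)\to f_\infty(B)\in[0,\infty]$ for every $B\subset\cX$. If $w\in\Delta_\cX$ has support $B$ and least positive entry $c$, then
\[
c\,f_i(\one_B)\le f_i(w)\le f_i(\one_B).
\]
The integrals in \eqref{eq:contra} are bounded. Hence $f_\infty(\operatorname{supp}w)<\infty$ for $(m_W+m_V)$-almost every $w$.

Suppose that $f_\infty(B)$ and $f_\infty(B')$ are finite and that $f_\infty(B\cap B')>0$. Apply the convexity of $r\mapsto r^{-\epsilon_i}$ to each term of the sum defining $f_i^{-\epsilon_i}$. For large $i$ this gives
\[
f_i(\one_{B\cup B'})^{-\epsilon_i}\ge f_i(\one_B)^{-\epsilon_i}+f_i(\one_{B'})^{-\epsilon_i}-f_i(\one_{B\cap B'})^{-\epsilon_i}=1+O(\epsilon_i).
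\]
Thus $f_\infty(B\cup B')<\infty$.

Let $B_1,\dots,B_m$ be the maximal sets among those with $0<f_\infty<\infty$. By the last paragraph, $f_\infty(B_j\cap B_l)=0$ for $j\ne l$. Let $f_{i,j}$ be obtained from $f_i$ by restricting every $\xi_a$ to $B_j$. It is an $(\epsilon_i,k)$-function, and $f_{i,j}(\one_\cX)=f_i(\one_{B_j})$ is bounded.

Take $w$ with support $B$ and $f_\infty(B)<\infty$. If $f_\infty(B)=0$, then $f_i(w)$ and all $f_{i,j}(w)$ are at most $f_i(\one_B)\to0$. Otherwise $B\subset B_j$ for some $j$. Then $f_i(w)=f_{i,j}(w)$, while $f_{i,l}(w)\le f_i(\one_{B_j\cap B_l})\to0$ for $l\ne j$.

Consequently $f_i-\sum_jf_{i,j}\to0$ uniformly outside a null set. Applying Step 1 to each $f_{i,j}$ gives \eqref{eq:step1} for $f_i$. This contradicts \eqref{eq:contra}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:exchange}
(a) We exchange coordinates one at a time, as in the tensorization of the less noisy order \cite{pw}. Let $(\xi_a)_{a\in\cA}$ be at most $k$ nonnegative measures on $\cX^n$, and put
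\[
J_t=\int F_\epsilon\Big(\big(d(\xi_a(V^t\otimes W^{n-t}))\big)_a\Big),\qquad0\le t\le n .
\]
Fix all outputs except the $t$th, and let $w_i$, $i\ne t$, be their likelihood vectors. In both $J_{t-1}$ and $J_t$, the $a$th density is $\xi'_a\cdot w$, where $w$ is the likelihood vector of the $t$th output and
\[
\xi'_a(x)=\sum_{x^n:\,x_t=x}\xi_a(x^n)\prod_{i\ne t}w_i(x_i).
\]
Lemma~\ref{lem:one} and Fubini's theorem give $J_{t-1}\le e^{\Gamma_k+\delta}J_t$. By \eqref{eq:soft},
\begin{equation}\label{eq:key}
\int\min_ad(\xi_aW^n)\le|\cA|^{1/\epsilon}e^{n(\Gamma_k+\delta)}\int\min_ad(\xi_aV^n).
\end{equation}
With \eqref{eq:regret}, this is the first bound. For the second, put $\delta=\epsilon b^2/8$ and optimize over $\epsilon$.

(b) Choose $\gamma'\in(\gamma,\Gamma_k)$ and $(\nu,s)$ with $H_W>e^{\gamma'}H_V$. By repetition, assume that $\nu$ has at least two entries, and exactly $k$ if $k$ is finite. Let $p_i$ be the density of $\nu_iW$, and let $Q$ have density $q=\prod_ip_i^{s_i}/H_W$.

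The relative entropies $D_i=D(Q\|\nu_iW)$ are nonnegative and satisfy $\sum_is_iD_i=-\log H_W$, so they are finite. Consider exclusion with $\mu_i=\nu_i^{\otimes n}$ and $\eta(i)=e^{nD_i}/N$, where $N=\sum_ie^{nD_i}$. By the law of large numbers,
\[
NR_W\ge\E_{Q^{\otimes n}}\min_i\exp\Big(nD_i-\sum_{t=1}^n\log\frac{q(Y_t)}{p_i(Y_t)}\Big)\ge e^{-o(n)} .
\]
A minimum is at most a weighted geometric mean, so
\[
NR_V\le e^{n\sum_is_iD_i}H_V^n=(H_V/H_W)^n\le e^{-n\gamma'} .
\]
Both claims follow. \hfill$\blacksquare$

\begin{remark}
If $\Gamma_k>0$, a positive gap also occurs with uniform priors. Take the problems above with $\gamma>0$, with $j$ states and with $R_W\ge e^{-Cn}$. Since $H_V<1$, the channel $V$ has two distinct rows. Hence there are words $b_0,\dots,b_j$ of length $O(n)$ that $V$ distinguishes with error at most $e^{-(C+\gamma)n}$. Make the prior uniform, and let state $i$ append $b_0$ with probability $\eta(i)$ and $b_i$ otherwise. The new regrets satisfy $R'_W\ge R_W/j$ and $R'_V\le R_V/j+e^{-(C+\gamma)n}\le2e^{-\gamma n}R_W$.
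\end{remark}

\subsection{Proof of Theorem~\ref{thm:gap}}
Exclusion among $k$ states belongs to each of the classes (a)--(c). Theorem~\ref{thm:main}(b) therefore gives the lower bounds $\Gamma_k$, and it also gives the lower bound $\Gamma_\infty$. Theorem~\ref{thm:main}(a) gives the upper bounds for class (a) and for $\log|\cA|=o(n)$.

For (b) and (c), assume $\Gamma_k<\infty$. Suppose that a homogeneous function $\Phi$ satisfies $\Phi\le\Psi\le K\Phi$ on $\R_+^\cH$, where $\Psi$ is a finite sum of minima of at most $k$ linear forms with nonnegative coefficients. Applying \eqref{eq:key} to each minimum gives
\begin{equation}\label{eq:transfer}
\int\Phi\big((d(\zeta_hW^n))_h\big)\le Ke^{n\Gamma_k+o(n)}\int\Phi\big((d(\zeta_hV^n))_h\big)
\end{equation}
for all nonnegative measures $\zeta_h$ on $\cX^n$. The $o(n)$ term depends only on $W$, $V$ and $k$. We use \eqref{eq:transfer} with $\zeta_h=\eta(h)\mu_h$ and $\Phi(p)=\min_a\sum_h\ell^\reg(h,a)p_h$.

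\emph{Class (b).} If $\mathcal T_\ell=\emptyset$, both regrets vanish. Otherwise take $\Psi(p)=|\cH|\sum_{T\in\mathcal T_\ell}\min_{h\in T}p_h$. By \eqref{eq:bottleneck} and $|\mathcal T_\ell|\le|\cH|^k$, we may take $K=|\cH|^{k+1}=e^{o(n)}$.

\emph{Class (c).} Here $\Phi(p)$ is the sum of all entries of $p$ except the $k-1$ largest. We use color coding \cite{ayz}. Color the states independently and uniformly with $k$ colors, and let $\Psi_0(p)$ be the expected mass of the lightest color class. Some color avoids the $k-1$ largest entries, so $\Psi_0\le\Phi$. For the reverse bound there are two cases.

Suppose first that the $k$th largest entry is at least $\Phi/(8k^2)$. The $k$ largest entries receive different colors with probability $k!/k^k\ge e^{-k}$, so $\Psi_0\ge e^{-k}\Phi/(8k^2)$.

Otherwise, every entry counted in $\Phi$ is below $\Phi/(8k^2)$. The mass these entries give to a fixed color has mean $\Phi/k$ and variance at most $\Phi^2/(8k^3)$. By Chebyshev's inequality and a union bound, all colors have mass at least $\Phi/(2k)$ with probability at least $1/2$. Hence $\Psi_0\ge\Phi/(4k)$.

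Thus \eqref{eq:transfer} holds with $K=8k^2e^k$ and $\Psi=K\Psi_0$, whatever the number of states.

\emph{Exponentially many actions.} The gap is at least $\Gamma_2\ge0$, and a garbling gives $R_W\le R_V$ at every length. If $V$ is not a garbling of $W$, some problem of length one, with action set $\cA_0$, has $R_W>R_V$. Place independent copies of it on $\lfloor r'n\rfloor$ coordinates, where $r'=\min\{1,r/\log|\cA_0|\}$, and fix the other inputs. Take the product of the regret losses as the loss. Both optimal regrets then multiply over the copies, so the gap is positive. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:garble}}
If the kernels exist, composing them with optimal rules for $V$ gives $R_W\le e^{o(n)}R_V+e^{-n^2}$ for exclusion among $k$ states. By Theorem~\ref{thm:main}(b), this forces $\Gamma_k=0$.

Conversely, let $\Gamma_k=0$. Put $P_h=\mu_hW^n$, $Q_h=\mu_hV^n$, $m=\sum_hQ_h$ and $q_h=dQ_h/dm$. Partition the output space of $V^n$ according to the $k$ integers $\min\{\lfloor-\log q_h\rfloor,2n^2\}$. Let $\cA$ be the set of cells of positive $m$-measure, so $|\cA|\le(2n^2+1)^k$.

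For any array $\ell\ge0$, let $\Phi(p)=\min_a\sum_h\ell(h,a)p_h$. The quantity
\[
\min_a\max_h\ell(h,a)p_h=\max_{g:\cA\to\{1,\dots,k\}}\ \min_a\ell(g(a),a)p_{g(a)}
\]
lies between $\Phi(p)/k$ and $\Phi(p)$. Each minimum on the right has the form $\min_{h\in g(\cA)}c_hp_h$, where $c_h$ is one of the values $\ell(h,\cdot)$. There are at most $(|\cA|+1)^k$ such functions. Hence \eqref{eq:transfer} gives $K_n=e^{o(n)}$, independent of $\ell$, with
\begin{equation}\label{eq:sep}
\int\Phi(dP)\le K_n\int\Phi(dQ)\le K_n\sum_{h,a}\ell(h,a)Q_h(a).
\end{equation}

As $T$ ranges over kernels into $\cA$, the arrays $((P_hT)(a))_{h,a}$ form a compact convex set. The left side of \eqref{eq:sep} is the minimum of $\sum_{h,a}\ell(h,a)(P_hT)(a)$ over this set. By the separation theorem, some $T$ satisfies $(P_hT)(a)\le K_nQ_h(a)$ for all $h$ and $a$.

Let $T_n$ apply $T$ and then sample from $m$ conditioned on the chosen cell. On each cell $a$ we have $Q_h(a)/m(a)\le e\,q_h+e^{-2n^2}$. Therefore
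\[
(P_hT_n)(B)\le K_n\big(e\,Q_h(B)+ke^{-2n^2}\big),
\]
which proves the claim. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:structure}(a)--(c)}
(a) Let $\nu'$ have full support. With equal weights, the Hellinger transform of $W$ at $\nu'$ and $\nu'+t(\nu-\nu')$ is $1-t^2\chi^2(\nu W\|\nu'W)/8+O(t^3)$. Thus $\Gamma_2=0$ implies \eqref{eq:chi}.

Conversely, for densities $p,p'$ and $\bar p=\lambda p+(1-\lambda)p'$ with $0<\lambda<1$,
\[
\int\frac{pp'}{\bar p}=1-\frac{\lambda}{1-\lambda}\chi^2(p\|\bar p).
\]
So \eqref{eq:chi} implies
\begin{equation}\label{eq:harm}
W\Big[\frac{(\nu\cdot w)(\nu'\cdot w)}{\nu\cdot w+t\,\nu'\cdot w}\Big]\le V\Big[\frac{(\nu\cdot w)(\nu'\cdot w)}{\nu\cdot w+t\,\nu'\cdot w}\Big]\qquad(t>0),
\end{equation}
where $0/0=0$. This holds first for $\nu,\nu'$ of full support, and then for all $\nu,\nu'$ by bounded convergence. Now $\Gamma_2=0$ follows from the identity
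\[
p^s(p')^{1-s}=\frac{\sin\pi s}{\pi}\int_0^\infty t^{s-1}\frac{pp'}{p+tp'}\,dt .
\]

(b) Let $U$ have law $s$, let $\nu_u$ be the law of $X$ given $U=u$, and put $M_\alpha(w)=(\sum_us_u(\nu_u\cdot w)^\alpha)^{1/\alpha}$. The inequality between the Sibson informations says that $W[M_\alpha]\le V[M_\alpha]$. Letting $\alpha\downarrow0$ gives \eqref{eq:gamma} with $\Gamma=0$.

Conversely, fix an integer $j>1/\alpha$. Let $S_{i,u}$ be independent copies of the positive stable variable $S$ with $\E e^{-tS}=e^{-t^\alpha}$, and put $\xi_i=\sum_us_u^{1/\alpha}S_{i,u}\nu_u$. For fixed $w$, the variables $\xi_i\cdot w$ are independent and distributed as $M_\alpha(w)S$. Hence
\[
\E\prod_{i=1}^j(\xi_i\cdot w)^{1/j}=(\E S^{1/j})^jM_\alpha(w).
\]
The constant is positive, and it is finite because $1/j<\alpha$. Averaging \eqref{eq:gamma} gives $W[M_\alpha]\le V[M_\alpha]$.

(c) Let $f(w)=F_1((\xi_a\cdot w)_a)$ with all $\xi_a\ne0$. The real rational function $z\mapsto f(z,1)$ has nonnegative imaginary part in the upper half-plane. It is therefore an affine function plus simple real poles with negative residues. It is bounded on bounded subsets of $(0,\infty)$, so its poles are negative. Consequently
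\[
f(w_0,w_1)=c_0w_0+c_1w_1+\sum_id_i\frac{w_0w_1}{w_0+t_iw_1},\qquad d_i,t_i>0 .
\]
Linear functions have the same integral under both channels, so \eqref{eq:harm} gives $W[f]\le V[f]$. The coordinate exchange with $\epsilon=1$ gives $R_W\le|\cA|R_V$. Theorem~\ref{thm:main}(b) then forces $\Gamma_\infty=0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:structure}(d)}
Let $(\tau_x)_{x\in\cX}$ be the vertices of a nondegenerate triangle in the unit disc. Identify $\nu\in\Delta_\cX$ with the point $t=\sum_x\nu(x)\tau_x$. A pair $(\nu,s)$ then becomes a probability measure $\sigma=\sum_is_i\delta_{t_i}$ on the triangle. Let $v(\sigma)$ be the trace of its covariance, and put
\[
G_\sigma(u)=\prod_i(1+\ip{t_i}{u})^{s_i},\qquad|u|\le1/2 .
\]
Call a finite signed measure on $\{|u|\le1/2\}$ \emph{balanced} if it annihilates affine functions. We will find a balanced $\lambda$, a constant $c>0$ and a measure $\sigma^*$ with $k+1$ atoms such that
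\begin{equation}\label{eq:goal}
\int G_{\sigma^*}\,d\lambda<0,\qquad\int G_\sigma\,d\lambda\ge c\,v(\sigma)\quad\text{for all $\sigma$ with at most $k$ atoms.}
\end{equation}

\emph{Step 1: a density on lines.} Let $e_\theta=(\cos\theta,\sin\theta)$. For $\theta\in[0,\pi]$ and $a\in[-1,1]$, put $a_i=\ip{t_i}{e_\theta}$, $\bar a=\sum_is_ia_i$ and
\[
\rho_\sigma(\theta,a)=\frac1\pi\sin\Big(\pi\sum_{i:\,a_i>a}s_i\Big)\prod_i|a_i-a|^{s_i}\ge0 .
\]
The function $\prod_i(z-a_i)^{s_i}$ is analytic off $[-1,1]$, and its boundary values from above have imaginary part $\pi\rho_\sigma$. At infinity it equals $z-\bar a-\frac1{2z}\sum_is_i(a_i-\bar a)^2+O(z^{-2})$. By Cauchy's formula, it equals $z-\bar a+\int\rho_\sigma(\theta,a)(a-z)^{-1}da$. This is a form of the Markov--Krein correspondence \cite{kerov}. Taking $z=-1/r$, and separately comparing coefficients of $1/z$, gives
\begin{equation}\label{eq:mk}
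G_\sigma(re_\theta)=1+r\bar a-r^2\int\frac{\rho_\sigma(\theta,a)}{1+ra}\,da,\qquad\iint\rho_\sigma\,da\,d\theta=\frac\pi4v(\sigma).
\end{equation}

\emph{Step 2: approximation by balanced measures.} We claim that for every continuous $\psi$ on $[0,\pi]\times[-1,1]$ and every $\kappa>0$, some balanced $\lambda$ satisfies
\begin{equation}\label{eq:approx}
\Big|\int G_\sigma\,d\lambda-\iint\psi\rho_\sigma\Big|\le\kappa\,v(\sigma)\quad\text{for all }\sigma .
\end{equation}
For $0<r<1/2$, \eqref{eq:mk} gives
\[
\frac{G_\sigma(re_\theta)-G_\sigma(0)}{r}-\frac{G_\sigma(e_\theta/2)-G_\sigma(0)}{1/2}=\int\frac{(1/2-r)\rho_\sigma(\theta,a)}{(1+ra)(1+a/2)}\,da .
\]
The functional on the left annihilates affine functions. So \eqref{eq:approx} holds with no error for $\psi=\chi(\theta)/((1+ra)(1+a/2))$, where $\chi$ is any continuous function.

These functions span a dense subspace. Indeed, expanding in $r$ shows that a signed measure annihilating them also annihilates every $\chi(\theta)a^m/(1+a/2)$, and it is therefore zero. The claim now follows from $\rho_\sigma\ge0$ and the second identity in \eqref{eq:mk}.

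\emph{Step 3: detecting the number of atoms.} Choose interior points $t_1^*,\dots,t_{k+1}^*$ of the triangle, no three collinear, and let $\sigma^*$ be uniform on them. Choose $d_0>0$ so that the discs of radius $2d_0$ about these points are disjoint, lie in the triangle, and no line meets three of them. For $p$ in the triangle, put
\[
B_\sigma(p)=\int_0^\pi\rho_\sigma(\theta,\ip{p}{e_\theta})\,d\theta .
\]

Let $\sigma$ have at most $k$ atoms and $v(\sigma)>0$. Let $t_1$ be a heaviest atom, and let $t_2$ maximize $s_i|t_i-t_1|^2$. With $d=|t_1-t_2|$, we have $v(\sigma)\le ks_2d^2$. The line through $t_1$ and $t_2$ meets at most two discs, and the other atoms lie in at most $k-2$ discs. Some disc, say the $j$th, therefore avoids both the line and the atoms.

Take $|p-t_j^*|\le d_0$. Then $p$ is at distance at least $d_0$ from the line and from every atom. The angle $\omega$ that the segment $t_1t_2$ subtends at $p$ satisfies $\omega\ge\sin\omega\ge dd_0/4$. The lines through $p$ that separate $t_1$ from $t_2$ correspond to a set of $\theta$ of measure $\omega$. On this set the sine factor in $\rho_\sigma$ is at least $2s_2$.

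Write $|\ip{t_i-p}{e_\theta}|=|t_i-p|\,|\sin(\theta-\theta_i)|$, and discard the angles within $\omega/(4k)$ of some $\theta_i$ modulo $\pi$. A set of measure at least $\omega/2$ remains. On it, every $|\ip{t_i-p}{e_\theta}|$ is at least $d_0\omega/(2\pi k)$. Hence
\[
B_\sigma(p)\ge\frac{s_2d_0\omega^2}{2\pi^2k}\ge c_0v(\sigma),\qquad c_0=\frac{d_0^3}{32\pi^2k^2}.
\]
In contrast, $B_{\sigma^*}(p)\le2d_1^{1/(k+1)}$ whenever $p$ is within $d_1$ of some $t_j^*$.

For $0<d_1\le d_0$, let $\Lambda(\sigma)$ be the sum over $j$ of the average of $B_\sigma$ on the disc of radius $d_1$ about $t_j^*$. Then $\Lambda(\sigma)=\iint\psi\rho_\sigma$ for the continuous function
\[
\psi(\theta,a)=\frac{2}{\pi d_1^2}\sum_j\sqrt{\big(d_1^2-(a-\ip{t_j^*}{e_\theta})^2\big)_+}\ .
\]
We have $\Lambda(\sigma)\ge c_0v(\sigma)$ for every $\sigma$ with at most $k$ atoms. For small $d_1$ we also have $\Lambda(\sigma^*)<c_0v(\sigma^*)/4$. Apply \eqref{eq:approx} to $\psi-2c_0/\pi$ with $\kappa=c_0/4$. This gives \eqref{eq:goal} with $c=c_0/4$.

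\emph{Step 4: the channels.} The Hessian of $G_\sigma$ at $u$ is $-G_\sigma(u)\operatorname{Cov}_\sigma\big(t/(1+\ip tu)\big)$, which is uniformly $O(v(\sigma))$. Partition the disc into small cells. In each cell, replace each of the positive and negative parts $\lambda_\pm$ by the same mass at its barycenter. The measure stays balanced, and for fine enough cells \eqref{eq:goal} persists with $c/2$. We may thus assume that $\lambda_\pm$ have finite support.

On these supports, define
\[
V_x(u)=\lambda_+(u)(1+\ip{\tau_x}{u}),\qquad W_x(u)=\lambda_-(u)(1+\ip{\tau_x}{u}).
\]
The row sums of $V$ and $W$ agree because $\lambda$ is balanced. Scale $\lambda$ so that they are less than one, and give the remaining probability to one extra output. All transition probabilities are positive, and
\[
H_V(\nu,s)-H_W(\nu,s)=\int G_\sigma\,d\lambda .
\]
By \eqref{eq:goal}, $\Gamma_k=0<\Gamma_{k+1}$. \hfill$\blacksquare$

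\section{Conclusion}
For memoryless channels with finite input alphabets, we found the worst-case loss of regret exponent under arbitrarily dependent inputs. It is a single-letter ratio of Hellinger transforms for bounded or subexponential action sets, for fixed list sizes, and for zero-one losses with subexponentially many states and minimal incompatible subsets of bounded size. The resulting orders form an infinite hierarchy between the less noisy order and Blackwell's order.

Two questions remain open. With $e^{rn}$ actions, we determined when the gap vanishes but not its value. For list decoding with deterministic encoders only, $\Gamma_{L+1}$ is an upper bound on the gap, but our converse uses randomized inputs. The exact answer there would extend the more capable order to lists.

\end{document}
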